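# VECTOR OPTIMIZATION PROBLEMS: SHARP HÖLDER STABILITY IN THE SPACE OF ALTERNATIVES FOR ALMOST ALL LINEAR CRITERIA

Claude

*Autonomous unpublished manuscript*

UDC 519.8

This article takes up a question suggested by the work of Kozeratskaya [1] on the problem

$$(C,X):\ \text{“max”}\ \{Cx:\ x\in X\}. \tag{1}$$

Here $C\in R^{L\times n}$, $L\ge2$, $n\ge2$, and $X$ is any nonempty compact set in $R^n$, convex or not, possibly discrete or mixed-integer. Let $\Pi(C,X)$ be the set of efficient solutions. Its image $F(C)=C\,\Pi(C,X)$ in the space of alternatives is the Pareto front.

The criteria of [1] decide whether a given problem is stable. They do not say how accurately $C$ must be known to determine the front to a given accuracy. We find the exact exponent that governs this dependence for almost all $C$. Put

$$\kappa=\begin{cases}L-\tfrac12,& L<n,\\ n-1,& L\ge n,\end{cases}\qquad d=\min\{L,n\}.$$

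Our main result (Propositions 3 and 4) is that, for every compact $X$ and almost every $C$, the Hausdorff distance between fronts satisfies

$$d_H(F(C'),F(C))=O(\|C'-C\|^{\alpha})\quad\text{as } C'\to C \tag{2}$$

for all $\alpha<1/\kappa$, and that for some compact $X$ relation (2) fails for all $\alpha>1/\kappa$ on an open set of matrices. Thus, with more variables than criteria, the critical exponent is $2/(2L-1)$, whatever the number of variables.

Sec. 1 introduces two moduli of stability and a family of ordering cones.

Sec. 2 proves (2). It also bounds the probability of a large displacement of the front, uniformly in $X$ within the unit ball and polynomially in $n$. The matrices with Hölder exponent at most $\alpha\le1/\kappa$ are shown to form a set of Hausdorff dimension at most $Ln-1+\alpha\kappa$. If $X$ is also perturbed in the Hausdorff metric, every exponent below $1/d$ is admissible almost everywhere.

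Sec. 3 constructs, for each $L$ and $n$, one feasible set that attains both critical exponents and all the dimension bounds.

Sec. 4 gives consequences for perturbed linear constraints (with an exponent that is not claimed to be sharp), for approximate Pareto sets, and for the decision space.

**1.** All norms are Euclidean, a matrix being regarded as a vector in $R^{Ln}$. We write $O_r(y)$ for a closed ball, $\operatorname{mes}$ for Lebesgue measure, $\mathcal H^s$ for Hausdorff measure, and $\dim$ for Hausdorff dimension. After a change of scale, **we assume that $X\subseteq O_1(0)$**.

For $y\in R^L$, let $\bar y$ be the mean of its coordinates. Put $\mathbf 1=(1,\dots,1)$ and $H=\{y:\bar y=0\}$. For a nonempty compact $Y\subset R^L$, let $\operatorname{Max}Y$ be the set of its maximal points in the coordinatewise order, so that $F(C)=\operatorname{Max}(CX)$. By compactness, for every $y\in Y$ there is $y'\in\operatorname{Max}Y$ with $y'\ge y$.

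**Definition 1.** The moduli of stability of problem (1) in the space of alternatives are

$$\omega(C,\delta)=\sup\{d_H(F(C'),F(C'')):\ \|C'-C\|<\delta,\ \|C''-C\|<\delta\},$$

$$\omega^*(C,\delta)=\sup\{d_H(\operatorname{Max}Z',\operatorname{Max}Z''):\ d_H(Z',CX)<\delta,\ d_H(Z'',CX)<\delta\},$$

where $Z'$ and $Z''$ are nonempty compact sets in $R^L$.

The first modulus describes changes in the criterion coefficients. The second also covers changes of $X$ in the Hausdorff metric, and $\omega\le\omega^*$. Both control the appearance and the disappearance of efficient values. Since the inequalities in the definition are strict, the sets $\{C:\omega(C,\delta)>\varepsilon\}$ and $\{C:\omega^*(C,\delta)>\varepsilon\}$ are open.

**Definition 2.** The stability exponent $h(C)$ is the supremum of the numbers $\alpha\ge0$ such that $\omega(C,\delta)=O(\delta^\alpha)$ as $\delta\to0$. The exponent $h^*(C)$ is defined in the same way from $\omega^*$.

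By the triangle inequality, $h(C)$ is also the supremum of the exponents for which (2) holds.

For $\tau\in R$, let

$$T_\tau y=y+(e^\tau-1)\bar y\,\mathbf 1,\qquad K_\tau=\{y:T_\tau y\ge0\}=\{y:\ \bar y-\min_l y_l\le e^\tau\bar y\}.$$

Up to a change of parameter, $T_\tau C$ is the perturbation with equal weights used in [1, 2]. Similar dilating cones go back to Henig [3].

The operator $T_\tau$ fixes $H$ and multiplies $\mathbf 1$ by $e^\tau$. Hence, for $0\le\tau\le1$, it increases distances at most threefold, and its inverse $T_{-\tau}$ does not increase them. The cones $K_\tau$ increase with $\tau$, and $\bar y>0$ on $K_\tau\setminus\{0\}$. The set

$$\operatorname{Max}_\tau Y=T_{-\tau}\operatorname{Max}(T_\tau Y)$$

of points that are maximal with respect to $K_\tau$ therefore decreases with $\tau$.

**LEMMA 1.** There is $M=M(L)\ge2$ with the following property. Let $0\le\tau<\tau+\sigma\le1$, $y\ne0$, and $\|z-y\|\le\sigma\|y\|/M$. If one of the vectors $y,z$ belongs to $K_\tau$, then the other belongs to $\operatorname{int}K_{\tau+\sigma}$.

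**Proof.** Choose $M_1\ge1$ such that $\|w\|\le M_1\bar w$ on $K_1$, and put $M=7M_1$. Both $y$ and $z$ have norm at least $\|y\|/2$. The function $f(w)=\min_l(T_{\tau+\sigma}w)_l$ is 3-Lipschitz, and $f(w)\ge\sigma\bar w\ge\sigma\|w\|/M_1$ on $K_\tau$. Its value at the other vector is thus at least $\sigma\|y\|\,(1/(2M_1)-3/M)>0$. Q.E.D.

**2.** Semicontinuity of the front is studied in [1, 4], and stability in the sense of Baire category in [5]. Known quantitative results assume additional structure. Hölder estimates are obtained in [6] under growth assumptions, such as a rate of containment. Lipschitz estimates for linear problems are given in [7], and generic Lipschitz behavior of semialgebraic mappings is proved in [8]. For arbitrary feasible sets, it is shown in [9] that almost every positively weighted sum selects at most one point of the front. That result gives no rate and does not reach unsupported points.

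We use only compactness. The first step assigns one critical value of $\tau$ to each small piece of the front. This way of using thresholds is borrowed from the isolation lemma and its relatives in discrete optimization [10].

Fix a nonempty compact $Y\subset R^L$ and numbers $0<\delta\le\varepsilon$. Let $y_1,\dots,y_m$ be a maximal $\varepsilon$-separated subset of $\operatorname{Max}Y$, and let $0<D_i\le2\delta/\varepsilon$, $i=1,\dots,m$.

**Definition 3.** A compact set $Z$ is *matched with $Y$, with distortions $D_i$,* if there is a set $\mathcal R\subseteq Y\times Z$, projecting onto both factors, such that $\|y-z\|\le\delta$ on $\mathcal R$ and

$$\|(z'-z)-(y'-y)\|\le D_i\|y'-y\| \tag{3}$$

whenever $(y,z),(y',z')\in\mathcal R$, $y\in O_{3\varepsilon}(y_i)$, and $\|y'-y\|\ge\varepsilon$. The two members of a pair in $\mathcal R$ are called partners.

**LEMMA 2.** Let $\sigma^*=2M\delta/\varepsilon$. For all $\tau\in[\sigma^*,1-\sigma^*]$ outside a set of measure at most $2M\sum_iD_i$, any two sets $Z',Z''$ matched with $Y$ with distortions $D_i$ satisfy

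$$d_H(\operatorname{Max}_\tau Z',\operatorname{Max}_\tau Z'')\le8\varepsilon.$$

**Proof.** Put $\sigma_i=MD_i\le\sigma^*$ and

$$\tau_i=\sup\{\tau\in[0,1]:\ \operatorname{Max}_\tau Y\cap O_{3\varepsilon}(y_i)\ne\varnothing\}.$$

Exclude the values of $\tau$ for which $|\tau-\tau_i|\le\sigma_i$ for some $i$. For a remaining value, let $z\in\operatorname{Max}_\tau Z'$ have partner $y$.

Choose $y'\in\operatorname{Max}Y$ with $y'-y\in K_0$, and let $z'\in Z'$ be a partner of $y'$. The vectors $z'-z$ and $y'-y$ differ by at most $2\delta\le\tau\varepsilon/M$. If $\|y'-y\|\ge\varepsilon$, Lemma 1 gives $z'-z\in\operatorname{int}K_\tau$, contrary to the maximality of $z$. Hence $\|y'-y\|<\varepsilon$, and $y\in O_{2\varepsilon}(y_i)$ for some $i$.

Now choose instead $y'\in\operatorname{Max}_{\tau-\sigma_i}Y$ with $y'-y\in K_{\tau-\sigma_i}$. The same argument, this time using (3), gives $\|y'-y\|<\varepsilon$. Thus $\tau_i\ge\tau-\sigma_i$. Since $\tau$ was not excluded, $\tau_i>\tau+\sigma_i$, and so there is a point

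$$w\in\operatorname{Max}_{\tau+\sigma_i}Y\cap O_{3\varepsilon}(y_i).$$

Let $\tilde w\in Z''$ be a partner of $w$. Choose $z''\in\operatorname{Max}_\tau Z''$ with $z''-\tilde w\in K_\tau$, and let $w'\in Y$ be a partner of $z''$. If $\|w'-w\|\ge\varepsilon$, then (3) and Lemma 1 give $w'-w\in\operatorname{int}K_{\tau+\sigma_i}$, contrary to the maximality of $w$. Therefore

$$\|z''-z\|\le\delta+\varepsilon+3\varepsilon+2\varepsilon+\delta\le8\varepsilon.$$

It remains to interchange $Z'$ and $Z''$. Q.E.D.

When only the criteria change, the distortion depends on how far apart two solutions with close, nearly efficient values can be. The next lemma estimates this distance on average. Its square root is the source of the term $\tfrac12$ in $\kappa$.

For $B\in R^{L\times n}$, $t\in H$ and $\lambda>0$, consider the scalarization of [11] and its nearly optimal set:

$$g(x;B,t)=\min_l\,(Bx-t)_l,\qquad \varphi(B,t)=\max_{x\in X}g(x;B,t),$$

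$$Q(B,t,\lambda)=\{x\in X:\ g(x;B,t)\ge\varphi(B,t)-\lambda\}.$$

The diameter of $Q$ is upper semicontinuous in $(B,t)$, hence measurable. The notation $a\lesssim b$ means that $a\le Nb$ with $N$ depending only on $L$.

**LEMMA 3.** Let $0<r\le1$, and let $U\subset R^{L\times n}$ be a ball of radius at least $r$. Then

$$\int_U\operatorname{diam}Q(B,t,\lambda)\,dB\lesssim n^2r^{-1}\sqrt\lambda\,\operatorname{mes}U.$$

**Proof.** Let $E_j$ be the matrix whose $j$-th column is $\mathbf 1$ and whose other columns vanish. Then $g(x;B+sE_j,t)=g(x;B,t)+sx_j$. Hence $s\mapsto\varphi(B+sE_j,t)$ is convex and 1-Lipschitz. Put $a=\sqrt\lambda$ and

$$\Delta_j(B)=\varphi(B+aE_j,t)+\varphi(B-aE_j,t)-2\varphi(B,t)\ge0.$$

For $x,x'\in Q(B,t,\lambda)$, test the first maximum with $x$ and the second with $x'$. This gives

$$x_j-x'_j\le(\Delta_j(B)+2\lambda)/a. \tag{4}$$

The second derivative of a convex 1-Lipschitz function on $R$ is a measure of mass at most 2. The second difference with step $a$ is the convolution of this measure with $(a-|s|)_+$. Therefore $\int_R\Delta_j(B+sE_j)\,ds\le2a^2$.

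The ball $U$ contains the double cone over its equatorial section, so its projection along $E_j$ has volume at most $Ln\,r^{-1}\operatorname{mes}U$. By Fubini's theorem, $\int_U\Delta_j\,dB\lesssim nr^{-1}a^2\operatorname{mes}U$. Finally, $\operatorname{diam}Q$ is at most the sum over $j$ of the right-hand sides of (4). Q.E.D.

**Proposition 1.** Let $C$ be uniformly distributed in the ball $U_0=O_r(C_0)$, where $\|C_0\|\le1$ and $0<r\le1$. For every nonempty compact $X\subseteq O_1(0)$, every $\delta>0$ and every $0<\varepsilon\le1$,

$$\Pr\{\omega(C,\delta)>\varepsilon\}\lesssim\frac{n^3}{r^2}\,\frac{\delta}{\varepsilon^{L-1/2}},\qquad \Pr\{\omega^*(C,\delta)>\varepsilon\}\lesssim\frac nr\,\frac{\delta}{\varepsilon^{L}}. \tag{5}$$

**Proof.** It suffices to estimate the probabilities that the moduli exceed $24\varepsilon$. Put $\tau_0=r/(2Ln)$ and $J=[\tau_0/2,\tau_0]$. We may assume that $2M\delta/\varepsilon\le\tau_0/2$, since otherwise both right-hand sides are bounded below by a positive constant depending only on $L$.

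Let $U$ be the ball with center $C_0$ and radius $r(1+1/(Ln))$. Then $\operatorname{mes}U\le3\operatorname{mes}U_0$. For $\tau\in J$, the map $C\mapsto T_{-\tau}C$ sends $U_0$ into $U$ and has Jacobian $e^{-n\tau}\ge1/3$. Averaging over $J$, we obtain for every open set $\mathcal E$

$$\operatorname{mes}(\mathcal E\cap U_0)\le\frac6{\tau_0}\int_U\operatorname{mes}\{\tau\in J:\ T_\tau B\in\mathcal E\}\,dB. \tag{6}$$

Fix $B\in U$, put $Y=BX\subseteq O_3(0)$, and choose $y_1,\dots,y_m$ as above. Let $t_i=y_i-\bar y_i\mathbf 1\in H$. The difference of two of the points $y_i$ has coordinates of both signs. Hence $|\bar y_i-\bar y_j|\le\|t_i-t_j\|$, and

$$\varepsilon\le\|y_i-y_j\|\le(1+\sqrt L)\|t_i-t_j\|\qquad(i\ne j).$$

The open balls $V_i\subset H$ with centers $t_i$ and radius $\varepsilon/(2+2\sqrt L)$ are thus disjoint. They lie in $O_4(0)$, so $m\lesssim\varepsilon^{1-L}$.

Let $C=T_\tau B$ with $\tau\in J$. If $d_H(Z,CX)<\delta$, then $T_{-\tau}Z$ is matched with $Y$ with $D_i=2\delta/\varepsilon$: take all pairs at distance at most $\delta$. Since $T_\tau$ increases distances at most threefold, Lemma 2 gives

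$$\operatorname{mes}\{\tau\in J:\ \omega^*(T_\tau B,\delta)>24\varepsilon\}\le4Mm\delta/\varepsilon. \tag{7}$$

Together with (6), this proves the second estimate.

For the first estimate, let $\Lambda_i$ be the least number $\Lambda\ge1$ such that

$$\|x'-x\|\le\Lambda\|B(x'-x)\|$$

for all $x,x'\in X$ with $Bx\in O_{3\varepsilon}(y_i)$ and $\|B(x'-x)\|\ge\varepsilon$. Clearly $\Lambda_i\le2/\varepsilon$. If $\|C'-C\|<\delta$, then $B'=T_{-\tau}C'$ satisfies $\|B'-B\|<\delta$. The pairs $(Bx,B'x)$ match $B'X$ with $Y$, with $D_i=\delta\Lambda_i$. By Lemma 2,

$$\operatorname{mes}\{\tau\in J:\ \omega(T_\tau B,\delta)>24\varepsilon\}\le2M\delta\sum_i\Lambda_i. \tag{8}$$

Since $y_i$ is maximal, $\varphi(B,t_i)=\bar y_i$. Consequently, if $t\in V_i$, $x\in X$ and $\|Bx-y_i\|\le\rho$, then $x\in Q(B,t,\rho+2\varepsilon)$. For a pair $x,x'$ in the definition of $\Lambda_i$, choose the integer $j\ge0$ with $2^j\varepsilon\le\|B(x'-x)\|<2^{j+1}\varepsilon$. Both points then belong to $Q(B,t,7\cdot2^j\varepsilon)$. Thus, for every $t\in V_i$,

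$$\Lambda_i\le\Psi(B,t):=1+\sum_{j\ge0}\frac{\operatorname{diam}Q(B,t,7\cdot2^j\varepsilon)}{2^j\varepsilon}.$$

Averaging over the disjoint balls $V_i$ gives

$$\sum_i\Lambda_i\lesssim\varepsilon^{1-L}\int_{H\cap O_4(0)}\Psi(B,t)\,dt.$$

By Lemma 3, $\int_U\Psi(B,t)\,dB\lesssim n^2r^{-1}\varepsilon^{-1/2}\operatorname{mes}U$ for each $t$. Substitution in (8) and (6) proves the first estimate. Q.E.D.

Let $\Sigma=\varnothing$ if $L<n$. If $L\ge n$, let $\Sigma$ be the algebraic hypersurface of matrices having a zero minor of order $n$.

**Proposition 2.** For every $C_0\notin\Sigma$ there are a ball $U_0$ centered at $C_0$ and a constant $N$, both independent of $X\subseteq O_1(0)$, such that for $\delta>0$ and $0<\varepsilon\le1$

$$\operatorname{mes}\{C\in U_0:\omega(C,\delta)>\varepsilon\}\le N\delta\varepsilon^{-\kappa},\qquad \operatorname{mes}\{C\in U_0:\omega^*(C,\delta)>\varepsilon\}\le N\delta\varepsilon^{-d}. \tag{9}$$

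**Proof.** Both moduli are homogeneous in $(C,\delta)$, so we may assume that $\|C_0\|\le1$. For $L<n$, apply Proposition 1. Now let $L\ge n$.

Suppose that $C_0x\ge0$ only for $x=0$. Then there is $c>0$ such that $\min_l(Cx)_l\le-c\|Cx\|$ for all $x$ and all $C$ near $C_0$. If $d_H(Z,CX)<\delta$, two comparable points of $Z$ are therefore at distance at most $2\delta/c+2\delta$. It follows that $\omega^*(C,\delta)=O(\delta)$ uniformly near $C_0$. This implies (9), because $\kappa,d\ge1$.

Suppose instead that $C_0x\ge0$ for some $x\ne0$. At most $n-1$ rows vanish at $x$, and they are linearly independent. A small displacement of $x$ thus gives a vector $x^0$ with $C_0x^0>0$.

Repeat the proof of Proposition 1 with a small radius $r$. We may arrange that all $B\in U$ satisfy $\|Bx\|\ge c\|x\|$ for a fixed $c>0$, and that $Bx>0$ on a fixed open circular cone about $x^0$. Then the numbers $\Lambda_i$ are uniformly bounded. The preimages of the points $y_i$ are $\varepsilon/3$-separated, and their differences avoid this cone and its negative. Their projections onto $(x^0)^\perp$ are therefore separated by a constant multiple of $\varepsilon$, so $m=O(\varepsilon^{1-n})$. Now (6)–(8) give (9). Q.E.D.

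**Proposition 3.** For every nonempty compact set $X$:

1) $h(C)\ge1/\kappa$ and $h^*(C)\ge1/d$ for almost every $C$;

2) $\dim\{C:h(C)\le\alpha\}\le Ln-1+\alpha\kappa$ for $0\le\alpha\le1/\kappa$;

3) the matrices at which $F$ is not Hausdorff continuous form a set of $\sigma$-finite measure $\mathcal H^{Ln-1}$.

**Proof.** The set $\Sigma$ affects none of the assertions. Its complement is covered by countably many balls $U_1$, each concentric with a ball $U_0$ from Proposition 2 and of half its radius. We work in one of them.

Take $\delta=2^{-k}$ and $\varepsilon=\delta^\beta$, $\beta>0$, in (9). The resulting series converge for $\beta<1/\kappa$ and $\beta<1/d$, respectively. The Borel–Cantelli lemma and monotonicity in $\delta$ prove 1).

For small $\delta$, take a maximal $\delta$-separated subset of

$$S(\delta,\varepsilon)=\{C\in U_1:\omega(C,\delta)>\varepsilon\}.$$

The open balls of radius $\delta/2$ about its points are disjoint and lie in $\{C\in U_0:\omega(C,2\delta)>\varepsilon\}$. By (9), $S(\delta,\varepsilon)$ is covered by $O(\delta^{1-Ln}\varepsilon^{-\kappa})$ balls of radius $\delta$. Hence

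$$\mathcal H^{Ln-1}\Big(\bigcap_{\delta>0}S(\delta,\varepsilon)\Big)=O(\varepsilon^{-\kappa}),$$

which proves 3).

If $C\in U_1$ and $h(C)<\beta$, then $C\in S(2^{-k},2^{-k\beta})$ for infinitely many $k$. The same coverings show that these matrices form a set of zero $\mathcal H^s$-measure for $s>Ln-1+\beta\kappa$. Letting $\beta\downarrow\alpha$ proves 2). Q.E.D.

**3.** For a fixed finite set $X$, the front is locally Lipschitz outside a finite union of hyperplanes. Nevertheless, finite sets show that the exponents in (9) cannot be lowered, and a sequence of finite sets attains the exponents and dimensions of Proposition 3.

Let $C^0$ have the identity matrix $I$ as its upper left $d\times d$ block. Its remaining columns, if $n>L$, are zero. Its remaining rows, if $L>n$, equal $(1,\dots,1)$. Let $\Omega$ and $\Omega'$ be the open balls about $C^0$ of radii $\gamma$ and $2\gamma$.

We first choose $\gamma$ small and then a constant $N$ large, both depending only on $L$. The parameter $\varepsilon$ is then taken sufficiently small. For $C\in\Omega'$, let $G$ be the upper left $d\times d$ block. If $L>n$, the other rows are positive combinations of the rows of $G$ and do not affect dominance.

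**Definition 4.** Let $E$ be a matrix of norm 1. A finite feasible set has an *$(\varepsilon,\delta)$-jump at $C$ in the direction $E$* if it contains a point $x$ such that, for some $\theta\in(0,\delta]$ and $C_t=C+tE$:

a) $x$ is inefficient for $C_t$ when $0\le t<\theta$, and efficient when $\theta<t\le2\delta$;

b) $\|C_t(x'-x)\|\ge\varepsilon$ for all other feasible points $x'$ and all $0\le t\le2\delta$.

**Example 1.** Use only the first $d$ coordinates. In the unit ball of the hyperplane $x_1+\dots+x_d=0$, choose $N\varepsilon$-separated points $a_1,\dots,a_m$, where $m$ is of order $\varepsilon^{1-d}$. The feasible set consists of the pairs

$$a_j,\qquad a_j'=a_j+\varepsilon(s_j,1,\dots,1),\qquad s_j=-1+2j/m.$$

A vector $a\in R^d$ with zero sum has a coordinate at least $\|a\|/d^2$ and a coordinate at most $-\|a\|/d^2$. Hence, for $C\in\Omega'$, the values of points from different pairs are incomparable and at least $\varepsilon$ apart.

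Rows $2,\dots,d$ of $G$ take values at least $1/2$ on $(s_j,1,\dots,1)$. As $j$ increases, the value of the first row passes from negative to positive in steps of at most $4/m$. For some $j$ it therefore equals a number $\theta\in(0,4/m]$.

Let $E$ have the single nonzero entry $-1$ in position $(1,2)$. For $C+tE$, this value becomes $\theta-t$. Taking $x=a_j$, we obtain an $(\varepsilon/2,\delta)$-jump at every $C\in\Omega$, where $\delta=4/m$ is of order $\varepsilon^{d-1}$.

We can also make $a_j$ efficient without changing $C$. It suffices to decrease the first coordinate of $a'_j$ by $2\theta\varepsilon=O(\varepsilon^d)$.

**Example 2.** Let $n>L$. We use one more variable to make the competing solutions about $\sqrt\varepsilon$ apart while their values remain within $O(\varepsilon)$ of each other.

Write points as $(y,z)\in R^L\times R$, with all further coordinates zero. If the $(L+1)$-st column of $C$ is $Gv$, then

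$$C(y,z)=Gw,\qquad w=y+zv.$$

We call $\bar w$ the level of the point. For small $\gamma$, the vector $v$ is small, and

$$GD\ge0\ \Longrightarrow\ \|D\|\le2L\bar D\qquad(D\in R^L). \tag{10}$$

Put $\rho=\sqrt\varepsilon$, $\eta=N\varepsilon^L$, and $\zeta=(1,-1,0,\dots,0)\in H$. Let $\Gamma$ be a cubic lattice in $H$ with side $4L\varepsilon$. In a fundamental cell with a vertex at the origin, choose a $\gamma\varepsilon$-net $\Xi_0$ whose cardinality is independent of $\varepsilon$. Put

$$\Xi=\Xi_0+\{j\eta\zeta:\ j\text{ an integer},\ |j|\eta\le\varepsilon\}.$$

This set lies within $O(\varepsilon)$ of the origin and has $O(\varepsilon^{1-L}/N)$ elements. The ball $O_{1/2}(0)$ contains on the order of $\varepsilon^{1-L}$ points of $\Gamma$ whose mutual distances exceed $\operatorname{diam}\Xi+\varepsilon$. For large $N$, we can therefore translate each element of $\Xi$ by its own lattice vector and obtain an $\varepsilon$-separated set $W\subset H\cap O_1(0)$.

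For each $z_0\in\{0,\rho/4,\dots,7\rho/4\}$, define a finite set made of layers. The layer with integer index $i$ lies at $z_i=z_0+i\rho\in[-1,1]$ and consists of the points

$$\left(a-\tfrac12z_i^2\mathbf 1,\ z_i\right),\qquad a\in\begin{cases}\Gamma\cap O_2(0),& i\text{ even},\\ W,& i\text{ odd}.\end{cases}$$

Let $E$ have the single nonzero entry 1 in position $(1,L+1)$. We claim that at every $C\in\Omega$ one of these eight sets has an $(\varepsilon/10,\delta)$-jump in the direction $E$, where

$$\delta=2\eta/\rho=2N\varepsilon^{L-1/2}.$$

Write $v=u+s\mathbf 1$ with $u\in H$. Choose $z_0$ and an even $i$ such that $\rho/8\le s-z_i\le3\rho/8$. The level of layer $j$ is $\frac12(s^2-(s-z_j)^2)$. Thus layer $i$ is the highest, and layer $i+1$ is lower by a number $\ell\in[\varepsilon/8,3\varepsilon/8]$. Every other layer is at least $\varepsilon/4$ below layer $i+1$.

For a point of layer $i$ given by $a\in\Gamma$ and a point of layer $i+1$ given by $b\in W$, the difference of the vectors $w$ is

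$$D=a-b-\rho u+\ell\mathbf 1. \tag{11}$$

The vector $D^*=\frac{L\ell}{L-1}(0,1,\dots,1)$ has mean $\ell$. We can therefore choose $a_0\in\Gamma$ and $\xi\in\Xi_0$ such that $D_0=a_0-\xi-\rho u+\ell\mathbf 1$ is within $\gamma\varepsilon$ of $D^*$. Then $\|GD_0-D^*\|\lesssim\gamma\varepsilon$, with a constant independent of $\gamma$.

Since $1/2\le(G\zeta)_1\le2$, there is an integer $j$ with $|j|\eta\lesssim\gamma\varepsilon+\eta$ such that $D=D_0-j\eta\zeta$ satisfies $0<(GD)_1\le2\eta$. As $\gamma$ is small and $\eta=o(\varepsilon)$, we also have

$$|j|\eta\le\varepsilon,\qquad (GD)_l\ge\varepsilon/16\quad(l\ge2).$$

Let $b\in W$ be the translate of $\xi+j\eta\zeta$, and let $a$ be the translate of $a_0$ by the same lattice vector. Then (11) holds, and $\|a\|\le1+O(\rho)\le2$. Let $x'$ and $x$ be the corresponding points of layers $i$ and $i+1$.

The first coordinate of $(C+tE)(x'-x)$ is $(GD)_1-t\rho$, and the others are positive. So $x'$ dominates $x$ exactly when $t\le\theta$, where $\theta=(GD)_1/\rho\in(0,\delta]$.

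It remains to exclude other dominating points. For $0\le t\le2\delta$, the block $G$ is unchanged and all vectors $w$ move by $O(\delta)=o(\varepsilon)$. By (10), a point dominating $x$ must have a higher level, so it lies in layer $i$. Again by (10), its vector $w$ is within $L\varepsilon$ of that of $x$. The point $x'$ satisfies this distance bound throughout, and the lattice has side $4L\varepsilon$, so no other point does. This proves a). Property b) follows from the separation of the levels and of $W$, and the claim is proved.

**Proposition 4.** For all $L,n\ge2$ there are a compact set $X\subset R^n$, having a single limit point, and an open ball $\Omega\subset R^{L\times n}$ such that:

1) $h(C)\le1/\kappa$ and $h^*(C)\le1/d$ for every $C\in\Omega$, with equality almost everywhere in $\Omega$;

2) $\dim\{C:h(C)\le\alpha\}=Ln-1+\alpha\kappa$ for every $\alpha\in[0,1/\kappa]$.

**Proof.** For each sufficiently large $k$, take the set of Example 1 with $\varepsilon=\varepsilon_k=2^{-k^2}$. If $n>L$, take also the eight sets of Example 2. List all these sets as $X_1,X_2,\dots$ in order of increasing $k$. They are uniformly bounded. With $\zeta=(1,-1,0,\dots,0)\in R^n$ and a small constant $\mu>0$, put

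$$X=\{0\}\cup\bigcup_{\nu\ge1}2^{-\nu}(\zeta+\mu X_\nu)\subseteq O_1(0).$$

The difference between a point of piece $\nu$ and either a point of a later piece or the origin has the form $2^{-\nu}(\beta\zeta+O(\mu))$, where $1/2\le\beta\le1$. For $C\in\Omega'$, its image has first coordinate at least $2^{-\nu}/4$ and second coordinate at most $-2^{-\nu}/4$. Thus the values of different pieces are incomparable and separated.

Use the direction $E$ of Example 1 if $L\ge n$, and that of Example 2 if $L<n$. Since $\nu\le9k$, conditions a) and b) hold for $X$ at every $C\in\Omega$ with parameters $(\varepsilon'_k,\delta_k)$. Here $\varepsilon'_k=c\,2^{-9k}\varepsilon_k$ for a constant $c>0$, and $\delta_k$ is of order $\varepsilon_k^\kappa$. In particular,

$$\ln\varepsilon'_k/\ln\delta_k\to1/\kappa. \tag{12}$$

Call a matrix $\hat C$ *$k$-critical* if $\omega(\hat C,r)\ge\varepsilon'_k$ for all $r>0$. Letting $t$ tend to $\theta$ from both sides in Definition 4 shows that $C+\theta E$ is $k$-critical. Hence $\omega(C,2\delta_k)\ge\varepsilon'_k$, and (12) gives $h(C)\le1/\kappa$.

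By the last observation in Example 1, moving one point of $X$ by $O(\varepsilon_k^d)$ creates an efficient value at distance at least $\varepsilon'_k$ from $F(C)$. So $h^*(C)\le1/d$. Together with Proposition 3, this proves 1), and also 2) for $\alpha=1/\kappa$.

For the other values of $\alpha$, only the lower bound is needed. Every line parallel to $E$ that meets $\Omega$ contains a critical matrix, and $h=0$ at such a matrix. Projection along $E$ proves the case $\alpha=0$.

Let $0<s=\alpha\kappa<1$. We use the mass transference principle [12] in its local one-dimensional form. It states that if $r_j\to0$ and almost every point of an open interval lies in infinitely many intervals $(p_j-r_j^s,p_j+r_j^s)$, then the points lying in infinitely many intervals $(p_j-r_j,p_j+r_j)$ form a set of infinite $\mathcal H^s$-measure.

Fix a line parallel to $E$ that meets $\Omega$. For each $k$, its intersection with $\Omega$ is covered by finitely many intervals of radius $3\delta_k$ centered at $k$-critical matrices. Put $r_k=(3\delta_k)^{1/s}$. By the principle, the points of the line that are within $r_k$ of a $k$-critical matrix for infinitely many $k$ form a set of infinite $\mathcal H^s$-measure. At these points $\omega(C,2r_k)\ge\varepsilon'_k$ infinitely often, so $h(C)\le s/\kappa=\alpha$ by (12).

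Finally, for any set $S\subseteq R^{Ln}$, the upper integral of the $\mathcal H^s$-measures of its sections parallel to $E$ is at most a constant times $\mathcal H^{Ln-1+s}(S)$ [13, Theorem 7.7]. Applying this to $S=\{h\le\alpha\}$ completes the proof. Q.E.D.

For $\kappa>1$ we have $\delta_k=o(\varepsilon'_k)$. The front $F(C+2\delta_kE)$ then contains a point at distance at least $\varepsilon'_k/2$ from $F(C)$ for large $k$. So in this case the exponent $1/\kappa$ cannot be improved even for the one-sided notion of stability used in [1].

**4.** The general definition of stability in [1] also allows the constraints to vary. Let

$$X(A,b)=\{x\in X:\ Ax\le b\},\qquad u=(C,A,b),\qquad Y(u)=C\,X(A,b),$$

where $A$ has any fixed number of rows. The set $X(A,b)$ need not depend continuously on the data, for instance when some variables are integer. An exponent that can be bounded below in terms of $L$ alone is still available. We do not know its best value.

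**Proposition 5.** Let $X$ be compact. For almost every $u$ with $X(A,b)\ne\varnothing$, all sufficiently close problems are feasible, and for every $\alpha<1/d^2$

$$d_H(\operatorname{Max}Y(u'),\operatorname{Max}Y(u))=O(\|u'-u\|^\alpha)\quad\text{as }u'\to u.$$

**Proof.** Fix $0<\beta<1/d$. For $\delta=2^{-k}$, divide $R^L$ into a grid of closed cubes $V$ of side $\delta^\beta$, and put

$$t_V(u)=\min\{\max_j(Ax-b)_j:\ x\in X,\ Cx\in V\},\qquad \min\varnothing=+\infty.$$

These functions are lower semicontinuous. The cube $V$ meets $Y(u)$ if and only if $t_V(u)\le0$, and changing $(A,b)$ by at most $\delta$ changes each finite $t_V$ by at most $2\delta$.

Suppose that $|t_V(u)|>2\delta$ for all $V$, and let $\|u'-u\|\le\delta$. Then $C\,X(A',b')$ and $Y(u)$ meet the same cubes. In particular, $Y(u')$ is nonempty, and

$$d_H(Y(u'),Y(u))\le\sqrt L\,\delta^\beta+\delta. \tag{13}$$

For fixed $C$, only $O(\delta^{-\beta d})$ cubes meet $CX$. Adding $t$ to every coordinate of $b$ subtracts $t$ from every $t_V$. On each line in this direction, our supposition therefore fails on a set of measure $O(\delta^{1-\beta d})$. By the Borel–Cantelli lemma and Fubini's theorem, almost every feasible $u$ satisfies (13) for all large $k$.

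Next apply Proposition 3 to each nonempty set $X(A,b)$. For almost every $C$, its modulus $\omega^*$ is $O(\delta^\beta)$. The exceptional set of vectors $u$ is Borel, because the compact-valued mapping $Y(u)$ is upper semicontinuous and $\omega^*$ is a lower semicontinuous function of this compact set. By Fubini's theorem, the exceptional set has measure zero.

Composing the two estimates gives the exponent $\beta^2$. Let $\beta\uparrow1/d$ along a sequence. Q.E.D.

Approximation schemes in the sense of [14] produce sets that nearly dominate every feasible value. Their values may still be far from parts of the true front. The next statement bounds the probability of this for additive errors.

**COROLLARY 1.** Under the assumptions of Proposition 1, the following holds outside an event of probability $\lesssim nr^{-1}\delta\varepsilon^{-L}$. If $S\subseteq X$ is finite and for each $x\in X$ there is $x'\in S$ with $Cx'\ge Cx-\delta\mathbf 1$, then

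$$d_H(\operatorname{Max}(CS),F(C))\le\varepsilon.$$

**Proof.** The set $Z=CS\cup(CX-\delta\mathbf 1)$ satisfies $d_H(Z,CX)<L\delta$ and $\operatorname{Max}Z=\operatorname{Max}(CS)$. Apply the second estimate in (5). Q.E.D.

We finish with the decision space. Corollary 4 of [1] asserts that the stable matrices are dense, and Proposition 16 of [1] gives lower semicontinuity almost everywhere when $L\ge n$. Both statements can be strengthened. For $L<n$ we claim no rate in the decision space.

**Proposition 6.** Let $X$ be nonempty and compact. For almost every $C$, the mapping $\Pi(\cdot,X)$ is Hausdorff upper semicontinuous at $C$. If $L\ge n$, then for almost every $C$ and every $\alpha<1/(n-1)$,

$$d_H(\Pi(C',X),\Pi(C,X))=O(\|C'-C\|^\alpha).$$

In the class of all compact sets, the number $1/(n-1)$ cannot be increased.

**Proof.** Let $P(C,X)$ be the closed set of weakly efficient solutions. By [1, Proposition 6], upper semicontinuity holds if $\operatorname{cl}\Pi(C,X)=P(C,X)$. Otherwise some open ball $V$ with rational center and radius meets $P(C,X)$ but not $\Pi(C,X)$. The set $S_V$ of such matrices is a difference of projections of Borel sets, so it is measurable.

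For $\tau'<\tau$ we have $K_{\tau'}\setminus\{0\}\subseteq\operatorname{int}K_\tau$. Hence $P(T_\tau B,X)\subseteq\Pi(T_{\tau'}B,X)$, as in [1, Proposition 4]. For each $B$, there is thus at most one $\tau$ with $T_\tau B\in S_V$. By Fubini's theorem,

$$\int_0^1e^{-n\tau}\operatorname{mes}S_V\,d\tau=0,$$

and the first assertion follows.

If $L\ge n$, almost every $C$ is injective. For such $C$ there is a constant $N$ such that

$$\|x'-x\|\le N\big(\|C'x'-Cx\|+\|C'-C\|\big)\qquad(x,x'\in X).$$

The estimate now follows from Proposition 3. For the set of Proposition 4 and $C\in\Omega$, conditions a) and b) give a point of $\Pi(C+2\delta_kE,X)$ at distance at least $\varepsilon'_k/\|C\|$ from $\Pi(C,X)$. By (12), no exponent larger than $1/(n-1)$ is possible. Q.E.D.
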